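# On the Succinctness of NNF Representations for Bottom-Up Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal model of a DNNF formula for a linear objective can be found in one bottom-up pass, which unites partial interpretations at AND nodes and keeps a best one at OR nodes. This pass can be run on any NNF formula, once it is agreed that inconsistent unions fail and that ties go to the first child. In this article, we ask how succinct the formulae on which it remains correct can be.

The answer depends on the aggregator. For leximax, with at most one weighted literal per variable, these formulae form a most succinct tractable language: every language offering this optimization in polynomial time translates into them in polynomial time. For the sum, they can be exponentially smaller than DNNF formulae, yet some constraints on $n$ variables that are optimized by one minimum cut need size $2^{n^{1/2-\varepsilon}}$. For the sum with polynomially bounded integer weights, a factor $n^{O(\log n)}$ on top of a polynomial translation always suffices, and size $n^{\Omega(\log n/\log\log n)}$ is sometimes necessary. All bounds are unconditional.

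## Introduction

In configuration problems, the constraints are known long before the user's preferences. This led Le Berre, Lonca and Marquis (2014) to determine which languages of the knowledge compilation map (Darwiche and Marquis 2002) support optimization. For linear objectives, the most succinct one they found is DNNF (Darwiche 2001). Their classification is the same for the two aggregators they consider, $\Sigma$ and leximax.

Their algorithm for DNNF passes partial interpretations, called *model generators*, from the leaves to the root. Semiring evaluation (Kimmig, Van den Broeck and De Raedt 2012) passes costs instead. On decomposable formulae the two methods agree, but in general they do not.

For example, suppose that two of the packages $x,y,z$ must be installed:
$$(x\vee y)\wedge(x\vee z)\wedge(y\vee z).$$
With installation costs $1,2,3$, the clauses select $\{x\}$, $\{x\}$ and $\{y\}$. Adding their costs gives the wrong value $4$, whereas their union is optimal. On this formula the union is optimal for all costs. By contrast, on $(x\vee y)\wedge(x\vee z)$ with costs $3,2,2$, the union $\{y,z\}$ is not optimal.

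Decomposability is therefore sufficient for the algorithm, but not necessary. We ask: *if the on-line algorithm is kept, and the compiler may produce any NNF formula on which it is correct, which constraints have small compiled forms?* We call such formulae *sound*.

For cost propagation, the corresponding question is understood. Jukna (2022) shows that $(\min,+)$ circuits for minimization have the same power as monotone "read-1" circuits, and gives our first formula as a circuit outside that class. Syntactic relaxations of decomposability have also been proposed, some of which support cardinality optimization (Illner and Kučera 2024; Illner 2025). To our knowledge, the question has not been studied for the propagation of partial interpretations.

We show that the model generator algorithm can simulate arbitrary Boolean computations. For leximax with at most one weighted literal per variable, it is then as strong as any polynomial-time optimizer. For $\Sigma$ it is not, because information can flow only from cheap partial interpretations to expensive ones. This yields an exponential lower bound for a tractable class of package dependencies, with no syntactic restriction on the compiled formula.

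After some preliminaries, we separate sound formulae from DNNF. We then treat leximax and $\Sigma$ in turn. Proofs are in the appendix.

## Formal Preliminaries

We fix a set of $n\ge2$ variables. A *term* is a consistent set of literals, also read as their conjunction. An *interpretation* is a term with $n$ literals. An NNF formula is a rooted DAG of AND and OR nodes whose leaves are literals, $\top$ or $\bot$. The children of each node are ordered, and the size of a formula is its number of arcs. A *language* is any encoding of Boolean functions, not necessarily by NNF formulae. The size $|\phi|$ of an input constraint is taken to be at least $n$.

A *base* is a finite multiset of pairs $(\ell,w)$, where $\ell$ is a literal and $w$ is a real weight. Each pair gives an interpretation the score $w$ if it contains $\ell$, and $0$ otherwise. Under $\Sigma$, the sum of the scores is minimized. Under leximax, the vector of scores, sorted in non-increasing order, is minimized lexicographically. An *objective* is a base together with an aggregator.

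A base is *simple* if no variable occurs in two of its pairs. Under $\Sigma$, this is no loss of generality.

Both aggregators are additive. For $\Sigma$, put $[w]=w$. For leximax, let the $[w]$ be formal symbols, and order their integer combinations lexicographically, with larger $w$ more significant. In both cases interpretations are ranked by the sum of $[s]$ over their scores $s$. Let $c(\ell)$ be the part of this sum due to the variable of $\ell$ when $\ell$ is true. The *regret* of a literal and of a term are
$$\rho(\ell)=c(\ell)-\min(c(\ell),c(\neg\ell)),\qquad \rho(T)=\sum_{\ell\in T}\rho(\ell).$$
Up to a constant, $\rho(T)$ is the value of the best interpretation extending $T$.

The *ideal interpretation* $\iota$ contains $x$ if $\rho(x)=0$, and $\neg x$ otherwise. A literal outside $\iota$ is a *flip*. The complement of a flip has regret $0$.

**Definition 1 (model generator algorithm).** Given an objective, each node of an NNF formula either *fails* or has a term as its *value*.

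- A leaf $\ell$ has value $\{\ell\}$, a leaf $\top$ has value $\emptyset$, and a leaf $\bot$ fails.
- An AND node takes the union of the values of its children. It fails if a child fails or if the union is inconsistent.
- An OR node takes the value of the first child whose value has least regret. It fails if all its children fail.

If the root fails, the algorithm answers "no solution". Otherwise it completes the value of the root with literals of $\iota$.

This is the algorithm of Le Berre, Lonca and Marquis, with conventions added for inconsistent unions, which do not arise in DNNF, and for ties. By induction, the value of a node implies the formula rooted at it.

**Definition 2 (soundness).** An NNF formula is *sound* for a class $\mathcal K$ of objectives if, for every objective in $\mathcal K$, the algorithm returns an optimal model whenever a model exists.

Every DNNF formula is sound for all objectives (Le Berre, Lonca and Marquis 2014, Proposition 3). Inconsistent constraints compile to $\bot$, so we consider consistent ones.

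For a base with $N$ pairs, replacing the $r$-th smallest possible score by $(N+1)^r$ turns leximax comparisons into comparisons of sums. Hence leximax optimization reduces to $\Sigma$ optimization, and a formula sound for all $\Sigma$ objectives is sound for all objectives.

## Beyond Decomposability

Our first result uses neither of the added conventions. Let $\mathrm{CONN}_m$ have one variable $x_e$ per edge of the complete graph on $m$ vertices, and state that the selected edges connect all vertices.

**Proposition 1.** *$\mathrm{CONN}_m$ has a negation-free NNF representation of size $O(m^4)$ that is sound for all objectives, however ties are broken. Its DNNF representations have size $2^{\Omega(\sqrt m)}$.*

The formula makes the bottom-up pass execute the algorithm of Prim (1957). The lower bound follows from Jukna and Seiwert (2019). Spanning trees are known to become easy for $(\min,+)$ circuits when subtraction gates (Fomin, Grigoriev and Koshevoy 2016) or maximum gates (Jukna and Seiwert 2020) are added. Proposition 1 shows that taking unions is already enough.

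## Leximax Objectives

An OR node takes an expensive child only when the cheaper ones have failed. This provides a form of negation. For a node $s$ and a nonempty term $B=\{\beta_1,\dots,\beta_j\}$, let
$$\mathrm{Not}(s,B)=\big((s\wedge\neg\beta_1)\vee\dots\vee(s\wedge\neg\beta_j)\vee B\big)\wedge B,$$
with children in the order written.

**Lemma 1.** *$\mathrm{Not}(s,B)$ either fails or has value $B$. If $B$ consists of flips, it fails exactly when $s$ has a value $S$ with $B\not\subseteq S$ and $\rho(S)\le\rho(B)$.*

Thus one bit about $s$ is transmitted without the literals of $S$ being passed on. Such bits can feed any Boolean circuit that works from comparisons of small sets.

**Definition 3 ($k$-solver).** Let $k\ge 1$. The *$k$-profile* of an objective on a set $Y$ of variables records:

- which literals over $Y$ have regret $0$;
- for all disjoint sets $A,A'$ of at most $k$ flips over $Y$, whether $\rho(A)<\rho(A')$.

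A *$k$-solver* for $\phi$ and $\mathcal K$ is a Boolean circuit that reads a term $\gamma$ and a $k$-profile on the variables outside $\gamma$, and outputs a list of interpretations. Whenever $\phi\wedge\gamma$ is consistent, the list must contain an optimal model of $\phi\wedge\gamma$ for each objective in $\mathcal K$ with that profile. The size of the solver includes its outputs.

**Lemma 2.** *Suppose that $\phi$ has a Boolean circuit and a $k$-solver for $\mathcal K$, both of size at most $t$. Then $\phi$ has an NNF representation of size $n^{O(k)}t^2$ that is sound for $\mathcal K$. It can be built from these circuits in time polynomial in that bound.*

For a simple base, leximax depends only on the signs and the order of the weights, and $k=1$ suffices.

**Proposition 2.** *Let $L$ be any language for which leximax optimization with simple bases takes polynomial time. Every $\phi\in L$ can be translated in polynomial time into an equivalent NNF formula that is sound for leximax with all simple bases.*

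The sound formulae themselves form such a language, so they form a most succinct one. For instance, the perfect matchings of a graph have a polynomial-size representation on which a single pass finds a leximax-optimal matching for any simple base. No auxiliary variables are used.

## Sum Objectives

### Negative Cases

Proposition 2 has no counterpart for $\Sigma$. The counterexamples are package dependencies.

**Definition 4 (version formula).** A *package* $p$ has variables $v_{p,0},\dots,v_{p,Q-1}$, of which exactly one must be true. Its index $z_p$ is the installed version. There may also be *ordinary* variables, which belong to no package. A *threshold* is an ordinary variable or a statement $z_p\ge a$ with $1\le a<Q$. A *version formula* is the conjunction of the exactly-one constraints and of some implications between thresholds.

On the models of a version formula, each $v_{p,a}$ is an affine function of the thresholds. Linear optimization is therefore a minimum-weight closure problem, which one minimum cut solves (Picard 1976; Hochbaum and Naor 1994). In particular, Proposition 2 applies to version formulae.

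The lower bound rests on the following limitation of the algorithm.

**Lemma 3.** *Let $\mathcal S$ be a family of terms closed under subsets. Consider two objectives that order the terms of $\mathcal S$ by regret in the same way, ties included. Suppose that, under both, every term in $\mathcal S$ has smaller regret than every term outside $\mathcal S$. If a node has a value in $\mathcal S$ under one objective, then it has the same value under the other.*

We construct many objectives that cannot be distinguished by terms selecting few versions, and whose optimal models rarely share many versions.

**Lemma 4.** *Let $g,h,G\ge1$ and $P=4hG$. Consider tuples $(j_0(p),\dots,j_g(p))\in\{1,\dots,G\}^{g+1}$ for $1\le p\le P$, such that*

- *each index equals $j_g(p)$ for exactly $4h$ values of $p$;*
- *any $h$ of the tuples together contain at least $r$ distinct indices.*

*Then there are a version formula on $n=\Theta(Pg2^g)$ variables and $2^G$ simple bases, with integer weights of absolute value at most $n^{O(1)}P^{O(h)}$, such that every equivalent NNF formula sound for these bases under $\Sigma$ has size $\Omega(2^r)$.*

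Two choices of parameters give the following bounds.

**Proposition 3.**

*(a) For every $\varepsilon>0$ and infinitely many $n$, some version formula on $n$ variables has no NNF representation of size less than $2^{n^{1/2-\varepsilon}}$ that is sound for all $\Sigma$ objectives.*

*(b) There is a constant $c$ such that, for infinitely many $n$, some version formula on $n$ variables needs size $n^{\Omega(\log n/\log\log n)}$ even if soundness under $\Sigma$ is required only for simple bases with integer weights of absolute value at most $n^c$.*

So the same constraints have polynomial-size sound representations for simple bases under leximax, and only exponential ones under $\Sigma$.

It also follows that Proposition 2 needs the restriction to simple bases. Repeating the pair $(\ell,1)$ $w$ times gives $\ell$ the leximax regret $w([1]-[0])$. Hence a formula sound for all leximax objectives is sound for all integer $\Sigma$ objectives, including those of Lemma 4.

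### Positive Cases

Part (b) of Proposition 3 is optimal up to the factor $\log\log n$ in the exponent.

**Proposition 4.** *Let $L$ be any language for which $\Sigma$ optimization takes polynomial time, and let $W\ge2$ be an integer. Every $\phi\in L$ has an NNF representation of size $|\phi|^{O(1)}(nW)^{O(\log W)}$ that is sound under $\Sigma$ for all simple bases with integer weights of absolute value at most $W$.*

The proof recovers bounded weights from comparisons of small sets, using the standard pigeonhole argument on subset sums. Kane, Lovett and Moran (2019) use a related argument for linear decision trees.

No bound on the weights is needed when a greedy algorithm applies. The models of $\phi$ form a *delta-matroid* (Bouchet 1987) if the following holds. For any two models $\omega,\omega'$ and any variable $x$ on which they differ, there is a variable $y$ on which they differ, possibly $y=x$, such that switching $\omega$ on $\{x,y\}$ gives a model. The bases of a matroid have this property, as do its independent sets.

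**Proposition 5.** *Let $L$ be a language for which consistency of $\phi\wedge\gamma$, with $\gamma$ a term, is decidable in polynomial time. Every $\phi\in L$ whose models form a delta-matroid can be translated in polynomial time into an equivalent NNF formula that is sound for all objectives.*

## Conclusion

We have studied how far the model generator algorithm reaches when decomposability is dropped. The table gives the size of sound representations for constraints $\phi$ from a language in which the corresponding optimization is tractable.

| Objectives (simple bases) | Always sufficient | Sometimes necessary |
|---|---|---|
| leximax | $\lvert\phi\rvert^{O(1)}$ (Prop. 2) | |
| $\Sigma$, on delta-matroids | $\lvert\phi\rvert^{O(1)}$ (Prop. 5) | |
| $\Sigma$, polynomially bounded integer weights | $\lvert\phi\rvert^{O(1)}n^{O(\log n)}$ (Prop. 4) | $n^{\Omega(\log n/\log\log n)}$ (Prop. 3) |
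| $\Sigma$, arbitrary weights | $O(n2^n)$ (list the models) | $2^{n^{1/2-\varepsilon}}$ (Prop. 3) |

Like determinism, soundness is a semantic property that the compiler must guarantee. It is coNP-hard to recognize: for a fresh variable $y$, the formula $\psi\wedge(y\vee\neg y)\wedge y$ is sound for a class containing the base $\{(y,1)\}$ exactly when $\psi$ is inconsistent.

We leave open whether perfect matchings have polynomial-size representations that are sound for all $\Sigma$ objectives.

## Appendix: Proofs

**Proof (Proposition 1).** Let $T_1=\top$. Given $T_j$, define new nodes by
$$R_{1,0}=T_j,\qquad R_{u,0}=\bot\ \ (u\ne1),\qquad R_{u,t+1}=R_{u,t}\vee\bigvee_{u'\ne u}(R_{u',t}\wedge x_{u'u}),$$
$$C_{u,0}=T_j,\qquad C_{0,c}=\bot\ \ (c\ge1),\qquad C_{u,c}=C_{u-1,c}\vee(C_{u-1,c-1}\wedge R_{u,m-1}),$$
and put $T_{j+1}=C_{m,j+1}$. Then $T_j$ states that the component of vertex $1$ has at least $j$ vertices. Each stage has $O(m^3)$ arcs, and $T_m$ represents $\mathrm{CONN}_m$. There are no negative literals, so only inconsistent nodes fail, and values are edge sets.

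We show by induction that the value $S$ of $T_j$ is contained in a connected spanning edge set $O$ of least regret. This is clear for $j=1$.

Call $\rho(S'\setminus S)$ the *excess* of a value $S'$. At an AND node of the next stage, the excess is at most the sum of the children's excesses. At an OR node it is their minimum, because all the competing values contain $S$. Give length $0$ to the edges of $S$ and length $\rho(x_e)$ to every other edge $e$. The excess of $T_{j+1}$ is then at most the sum of the $j+1$ smallest distances from vertex $1$.

Let $K$ be the component of vertex $1$ in $S$. If $|K|>j$, the excess is $0$, so the new edges have regret $0$ and can be added to $O$.

If $|K|=j$, the excess is at most the least regret $\mu$ of an edge leaving $K$. The value of $T_{j+1}$ contains an edge $e$ leaving $K$. Hence $e$ has regret $\mu$, and all other new edges have regret $0$. If $e\notin O$, a cycle through $e$ in $O\cup\{e\}$ contains another edge leaving $K$. That edge is not in $S$ and has regret at least $\mu$, so we may exchange it for $e$. Adding the edges of regret $0$ completes the induction.

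The regret of a model is at least that of its edge set, so the output at $T_m$ is optimal.

For the lower bound, take a DNNF representation and eliminate $\bot$. Replace OR by $\min$, AND by $+$, and $\top$ and negative literals by $0$. By decomposability, the resulting circuit computes the minimum weight of a spanning tree for all nonnegative edge weights. Every $(\min,+)$ circuit doing so has $2^{\Omega(\sqrt m)}$ binary gates (Jukna and Seiwert 2019). ∎

**Proof (Lemma 1).** If the OR node selects a child $s\wedge\neg\beta_i$, the final union is inconsistent. Otherwise it selects $B$, and the result is $B$.

The child $s\wedge\neg\beta_i$ has a value exactly when $s$ has a value $S$ with $\beta_i\notin S$. If $\beta_i$ is a flip, that value has regret $\rho(S)$. As $B$ is the last child, it loses exactly when some such child exists and $\rho(S)\le\rho(B)$. ∎

**Proof (Lemma 2).** Let $D$ be an NNF formula of size $O(t)$ for $\phi$. A *candidate* is a node that, for every objective, either fails or has an interpretation as its value.

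For a candidate $F$, obtain $D[F]$ by replacing each leaf $\lambda$ of $D$ with $F\wedge\lambda$. Then $D[F]$ is equivalent to $F\wedge\phi$. By induction on $D$, it has the value of $F$ if that value is a model of $\phi$, and fails otherwise.

Our formula is the disjunction of the $D[F]$ over a family of candidates. It suffices that one candidate is a tautology and that, for each objective in $\mathcal K$, some candidate has an optimal model as its value.

*Candidates for few flips.* For every term $B$ with at most $k+2$ literals, take the conjunction of $B$ and of $(x\vee\neg x)$ for all variables $x$ outside $B$. Its value is $B$ completed by $\iota$. These candidates cover all interpretations with at most $k+2$ flips, and $B=\emptyset$ gives a tautology.

*Candidates for many flips.* We repeat the following construction for every sequence $\beta_1,\dots,\beta_{k+3}$ of literals on distinct variables. Let $B_0$, $B_1$ and $B_2$ consist of its first $k+1$, $k+2$ and $k+3$ literals. The *probes* are the nodes

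- $(\ell\vee\neg\ell)\wedge\ell$, for all literals $\ell$;
- $\mathrm{Not}(A',A)$, for all terms $A\neq\emptyset$ and $A'$ with at most $k$ literals.

The value of a probe has at most $k$ literals, so it never contains $B_0$. For a probe $s$, let $q(s)=1$ if $s$ has a value of regret at most $\rho(B_0)$, and $q(s)=0$ otherwise. Put
$$s^+=\mathrm{Not}(\mathrm{Not}(s,B_0),B_2),\qquad s^-=\mathrm{Not}(\mathrm{Not}(\mathrm{Not}(s,B_0),B_1),B_2).$$

Let $E$ be the Boolean circuit with inputs $q(s)$ that consists of a decoder, described below, followed by the $k$-solver. We copy $E$ in the usual dual-rail way, with a pair of nodes for each wire:

- the input $q(s)$ becomes $(s^+,s^-)$;
- the conjunction of $a$ and $b$ becomes $(a^+\wedge b^+,\ a^-\vee b^-)$, and disjunction is dual;
- negation swaps the two nodes;
- the constants $1$ and $0$ become $(B_2,\bot)$ and $(\bot,B_2)$.

For each interpretation in the output list of $E$, with wire $u_x$ for the variable $x$, we take the node
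$$\bigwedge_x\big((u_x^+\wedge x)\vee(u_x^-\wedge\neg x)\big).\tag{1}$$
Any value of this node mentions every variable, so it is a candidate.

*Correctness.* Fix an objective in $\mathcal K$ and an optimal model $\omega^*$ with at least $k+3$ flips. Consider the copy in which $\beta_1,\dots,\beta_{k+3}$ are the $k+3$ flips of $\omega^*$ of largest regret, in non-increasing order.

By Lemma 1, $\mathrm{Not}(s,B_0)$ fails exactly when $q(s)=1$. Since $B_0\subsetneq B_1\subsetneq B_2$, each further application of $\mathrm{Not}$ exchanges failure and success. So if $q(s)=1$, then $s^+$ has value $B_2$ and $s^-$ fails; if $q(s)=0$, the reverse holds. By induction, the same is true of every wire of $E$.

We now describe the decoder. The probes of the first kind tell which literals have regret $0$, and hence which are flips. For disjoint sets $A\ne\emptyset$ and $A'$ of at most $k$ flips, Lemma 1 gives
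$$q(\mathrm{Not}(A',A))=1\iff\rho(A)<\rho(A')\ \text{ and }\ \rho(A)\le\rho(B_0).$$
Call a flip *light* if its regret is at most $\rho(\beta_{k+3})$. The second condition holds automatically when $A$ consists of light flips. In particular, the probes with $A=\{\beta_{k+3}\}$ identify the light flips. The decoder outputs
$$\gamma=B_2\cup\{\neg\ell:\ \ell\text{ is a flip outside }B_2\text{ that is not light}\}.$$
All flips over the remaining variables are light, so it can also output the $k$-profile on those variables. Comparisons with $A=\emptyset$ follow from the list of literals of regret $0$. The decoder has size $n^{O(k)}$.

All flips of $\omega^*$ outside $B_2$ are light, so $\gamma\subseteq\omega^*$. The solver therefore lists a model $\omega\supseteq\gamma$ that is optimal for $\phi$. Since $B_2\subseteq\omega$, the corresponding candidate (1) has value $\omega$.

*Size.* There are at most $(2n)^{k+3}$ copies. Each uses $n^{O(k)}+O(t)$ arcs for $E$ and has at most $t$ candidates, each of which adds $O(n+t)$ arcs. ∎

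**Proof (Proposition 2).** Convert the optimizer, with $\phi$ fixed, into a Boolean circuit. An interpretation $\omega$ is a model of $\phi$ exactly when the optimizer returns it on the base $\{(\neg\ell,1):\ell\in\omega\}$. This gives a circuit for $\phi$. By Lemma 2, it remains to build a $1$-solver in polynomial time.

In a simple base, a pair $(\ell,w)$ with $w>0$ makes $\ell$ a flip of regret $[w]-[0]$. A pair $(\neg\ell,w)$ with $w<0$ makes $\ell$ a flip of regret $[0]-[w]$. All other flips have regret $0$. Regrets of the second kind are smaller than those of the first, and within each kind they increase strictly with $|w|$.

Given $\gamma$ and a $1$-profile on the remaining variables $Y$, rank the distinct positive regrets of flips over $Y$ as $1,2,\dots$ in increasing order. For each $j\in\{0,\dots,n\}$, list the optimizer's answer on the simple base consisting of

- $(\neg\lambda,n+1)$ for each $\lambda\in\gamma$;
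- $(\neg\ell,-r)$ for each flip $\ell$ over $Y$ of rank $r\le j$;
- $(\ell,r)$ for each flip $\ell$ over $Y$ of rank $r>j$.

If $\phi\wedge\gamma$ is consistent, each answer contains $\gamma$, because $n+1$ exceeds all other weights.

Let $j$ be the number of distinct negative weights that the true base has on $Y$. For this $j$, the two bases give nonzero weights to the same literals over $Y$, with the same signs and in the same order. They therefore rank the interpretations containing $\gamma$ identically, and the answer for this $j$ is optimal for $\phi\wedge\gamma$. ∎

**Proof (Lemma 3).** We use induction on the nodes, for both directions at once. Leaves are immediate.

If an AND node has a value in $\mathcal S$ under one objective, then so do all its children. They keep their values under the other objective, and hence so does the node.

If an OR node has a value in $\mathcal S$ under one objective, then some child does. By induction, the children with values in $\mathcal S$ are the same under both objectives and have the same values. They beat all other children and are ordered identically, so the same child is selected. ∎

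**Proof (Lemma 4).** *The formula.* Put $Q=2^{g+1}$. There are $P$ packages with $Q$ versions each. The ordinary variables are *switches* $y_1,\dots,y_G$ and *options* $o_{p,a,e}$, for $1\le a<Q$ and $0\le e\le g$. The dependencies are
$$y_{j_g(p)}\Leftrightarrow(z_p\ge2^g),\qquad o_{p,a,e}\Rightarrow y_{j_e(p)},\qquad o_{p,a,e}\Rightarrow(z_p\ge a).$$
Every assignment of the switches extends to a model. We call the $4h$ packages with a given value of $j_g(p)$ a *group*.

*Masking numbers.* We claim that there are integers $\alpha_p$, of absolute value at most $P^{O(h)}$, such that

1. the $\alpha_p$ sum to $0$ over each group;
2. $\sum_pd_p\alpha_p\ne0$ for every nonzero integer vector $d$ with $\sum_p|d_p|<4h$.

Let $R=(2P+1)^{4h}$. In each group, draw all but one of the $\alpha_p$ independently and uniformly from $\{1,\dots,R\}$, and define the last by property 1. A vector $d$ as in property 2 has both a zero and a nonzero entry in some group. So $\sum_pd_p\alpha_p$ is a nonzero linear form in the drawn numbers, and it vanishes with probability at most $1/R$. There are at most $(2P+1)^{4h-1}<R$ such vectors, which proves the claim.

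*The objectives.* Put
$$\Lambda=nQ^2,\qquad M=4h\Lambda,\qquad H=4nM\max_p|\alpha_p|.$$
For $b\in\{0,1\}^G$, give $o_{p,a,e}$ the weight $-2^{e+1}$, and give $v_{p,a}$ the weight
$$\begin{cases}H+a^2&\text{if }a<2^g,\\ H+a^2+M\alpha_p+\Lambda(1-2b_{j_g(p)})&\text{if }a\ge2^g.\end{cases}$$
All weights satisfy the announced bound, and those of the $v_{p,a}$ are positive.

For a term $S$, let $\nu(S)$ be its number of positive literals $v_{p,a}$. Let $d_p(S)$ count those that belong to package $p$ and have $a\ge2^g$. Then
$$\rho_b(S)=H\nu(S)+M\sum_pd_p(S)\alpha_p+\Lambda\sum_pd_p(S)(1-2b_{j_g(p)})+\lambda(S).\tag{2}$$
Here $\lambda(S)$ adds $a^2$ for each $v_{p,a}\in S$ and $2^{e+1}$ for each $\neg o_{p,a,e}\in S$. It lies in $[0,\Lambda]$ and does not depend on $b$.

*Optimal models.* On a model, the first summand of (2) is $HP$, and the second is $0$ by property 1. The third is $4h\Lambda\sum_iy_i(1-2b_i)$. It is least at $y=b$, and larger by at least $4h\Lambda>\Lambda$ elsewhere. So every optimal model has $y=b$.

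An optimal model also sets every permitted option to true. Let
$$\tau_p(b)=\sum_{e=0}^g2^eb_{j_e(p)}.$$
Up to a constant, package $p$ and its options then contribute $z_p^2-2z_p\tau_p(b)$ to $\lambda$. The unique minimizer $z_p=\tau_p(b)$ is permitted, since its leading bit is $b_{j_g(p)}$. Once the switches are fixed, the packages are independent. Hence every optimal model has $z_p=\tau_p(b)$ for all $p$.

*Small terms do not reveal $b$.* Let $\mathcal S$ be the family of terms with $\nu(S)<2h$. It is closed under subsets. The last three summands of (2) have total absolute value at most $nM\max_p|\alpha_p|+(n+1)\Lambda<H/2$. So a term with smaller $\nu$ has smaller regret, for every $b$.

Now let $S,T\in\mathcal S$ have $\nu(S)=\nu(T)$, and put $d_p=d_p(S)-d_p(T)$. Then $\sum_p|d_p|\le4h-2$.

- If $d=0$, then $\rho_b(S)-\rho_b(T)=\lambda(S)-\lambda(T)$.
- If $d\ne0$, the second summands differ by at least $M$, by property 2. The last two summands together differ by at most $(4h-1)\Lambda<M$.

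In both cases the sign of $\rho_b(S)-\rho_b(T)$ does not depend on $b$. Thus Lemma 3 applies to any two of our objectives.

*Counting.* Let $\psi$ be an equivalent NNF formula that is sound for these objectives. Replace each AND node with more than two children by a chain of binary ones. This preserves the values of the original nodes and leaves at most $2|\psi|+1$ nodes.

Fix $b$. The value of the root implies that each package has a version, so it contains a positive literal of each package. It is also contained in an optimal model. Its positive version literals are therefore exactly the $P\ge4h$ literals $v_{p,\tau_p(b)}$.

We descend from the root, as in the classical balancing argument (Hyafil 1979; Valiant 1980). At an OR node, go to the selected child. At an AND node, go to a child whose value has the largest $\nu$. At each step the new value is a subset of the old one, and $\nu$ is at least half of what it was. Leaves have $\nu\le1$, so we reach a node $N_b$ whose value satisfies $h\le\nu<2h$.

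Suppose that $N_{b'}=N_b$. By Lemma 3, this node has the same value under $b$ and $b'$. Hence $\tau_p(b')=\tau_p(b)$ for the at least $h$ packages that have a positive literal in this value. So $b'$ agrees with $b$ on all indices in their tuples, of which there are at least $r$.

Each node thus equals $N_b$ for at most $2^{G-r}$ vectors $b$. It follows that $2|\psi|+1\ge2^r$. ∎

**Proof (Proposition 3).** Fix the entries $j_g(p)$ as Lemma 4 requires, and draw all other entries independently and uniformly. Let $r\le G$. If some $h$ tuples contain fewer than $r$ distinct indices, then their $gh$ random entries lie in some set of $r$ indices. This has probability at most
$$\pi=P^hG^r(r/G)^{gh}.$$
Lemma 4 applies whenever $\pi<1$.

(a) We may assume $\varepsilon\le1/2$. Take $r=h$, $G=\lceil h^{1+\varepsilon}\rceil$ and $g=\lceil6/\varepsilon\rceil$. Then $\pi\le(PGh^{-6})^h$ and $PG=O(h^4)$, so $\pi<1$ for large $h$. We have $n=\Theta(h^{2+\varepsilon})$ and $1/(2+\varepsilon)>1/2-\varepsilon$. Hence the bound $\Omega(2^h)$ exceeds $2^{n^{1/2-\varepsilon}}$ for large $h$.

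(b) Take $g=4h\lceil\log_2h\rceil$, $r=gh/4$ and $G=r^2$. Then $\pi=(Pr^{-g/2})^h$ and $P=4hr^2$, so $\pi<1$ for large $h$. Here $P=h^{O(1)}$ and $\log n=\Theta(g)=\Theta(h\log h)$. The weights are therefore bounded by $n^{O(1)}$, and
$$2^r=n^{\Omega(h)}=n^{\Omega(\log n/\log\log n)}.$$
∎

**Proof (Proposition 4).** A circuit for $\phi$ is obtained as in Proposition 2. All regrets lie in $\{0,\dots,W\}$. Let $k$ be least with $2^k>kW+1$, so that $k=O(\log W)$. We build a $k$-solver.

Call a set of flips *dissociated* if its subsets have pairwise distinct regrets. By the pigeonhole principle, such a set has fewer than $k$ elements. Two subsets have equal regret exactly when they do after their intersection is removed. The $k$-profile therefore suffices to find, greedily, a maximal dissociated set $Z$ of flips over the variables outside $\gamma$.

For every other flip $\ell$ over these variables, $Z\cup\{\ell\}$ has two disjoint subsets of equal regret, one of which contains $\ell$. The profile reveals such a pair. This expresses $\rho(\ell)$ as a combination of the regrets of $Z$ with coefficients in $\{-1,0,1\}$.

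The solver tries all assignments of values in $\{1,\dots,W\}$ to $Z$, of which there are at most $W^k$, and derives the other regrets from each. Whenever they all lie in $\{0,\dots,W\}$, it lists the optimizer's answer for the base with these weights on the flips and weight $nW+1$ on the complement of each literal of $\gamma$. The true regrets are among those tried, and for them the answer is an optimal model of $\phi\wedge\gamma$.

This solver has size $|\phi|^{O(1)}(nW)^{O(k)}$, and Lemma 2 gives the result. ∎

**Proof (Proposition 5).** The consistency test gives a circuit for $\phi$. By Lemma 2, it suffices to give a $1$-solver for all $\Sigma$ objectives. We use the greedy algorithm of Bouchet (1987).

Starting from $\gamma$, scan the remaining variables in non-increasing order of the regret of their flips. Give each variable its ideal value if this is consistent with $\phi$ and the earlier choices, and the other value otherwise. This uses only the $1$-profile and at most $n$ consistency tests.

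We recall why the result $\omega$ is optimal for $\phi\wedge\gamma$. Take an optimal model $\omega'$ of $\phi\wedge\gamma$ that agrees with $\omega$ on a longest prefix of the scan, and suppose that they first differ at $x$. Both values of $x$ were available, so $\omega$ has the ideal one and $\omega'$ has the flip.

By the delta-matroid property, switching $\omega'$ on $\{x,y\}$ gives a model, for some $y$ on which $\omega$ and $\omega'$ differ. This model still contains $\gamma$. Either $y=x$ or $y$ comes later in the scan, so the regret does not increase. The new model is optimal and agrees with $\omega$ on a longer prefix, a contradiction. ∎
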